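# A short proof of the algorithmic characterization of P-matricity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ben Gharbia and Gilbert proved that, among nondegenerate real square matrices $M$, the **P**-matrices are exactly those for which no vector $q$ makes the Newton-min algorithm cycle between two distinct points on the problem $0\leqslant x\perp(Mx+q)\geqslant0$. This note gives a short, self-contained proof of their theorem, with all four of its equivalent conditions. The proof rests on one fact, checked one coordinate at a time: for nondegenerate $M$, as $q$ varies, the steps of the 2-cycles are exactly the nonzero vectors whose sign is reversed by $M$.

**Key-words:** Linear complementarity problem, Newton-min algorithm, **P**-matrix, sign reversal, 2-cycle.

## 1 Introduction

The data of a *linear complementarity problem* are a matrix $M\in\mathbb R^{n\times n}$ and a vector $q\in\mathbb R^n$. One looks for an $x\in\mathbb R^n$ such that $x$ and $Mx+q$ are componentwise nonnegative and mutually orthogonal:

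$$\mathrm{LCP}(M,q):\qquad 0\leqslant x\perp(Mx+q)\geqslant0 .$$

For subsets $I,J$ of $[\![1,n]\!]:=\{1,\dots,n\}$, write $I^c$ for the complement of $I$, and $x_I$ and $M_{IJ}$ for the corresponding subvector and submatrix. The matrix $M$ is *nondegenerate* if $\det M_{II}\ne0$ for every $I$. It is a **P**-*matrix*, written $M\in\mathbf P$, if $\det M_{II}>0$ for every $I$. The empty determinant equals $1$.

Two characterizations of $\mathbf P$ are classical. One is the unique solvability of $\mathrm{LCP}(M,q)$ for every $q$ [8, 6; 1958]. The other, due to Fiedler and Pták [7; 1962], is that no vector $d\neq0$ has its *sign reversed* by $M$, in the sense that

$$d_k\,(Md)_k\leqslant0\qquad\text{for all }k\in[\![1,n]\!]. \tag{1.1}$$

Ben Gharbia and Gilbert [4; 2013, theorem 4.2] found an algorithmic one: a nondegenerate $M$ is in $\mathbf P$ if and only if the Newton-min algorithm has no 2-cycle for any $q$. They obtain a cycle for $M\notin\mathbf P$ in two ways. The first applies Motzkin's theorem of the alternative to a system of inequalities in $q$ [4, proposition 3.2]. The second, which gives the shortest earlier proof known to me, exhibits a vector $q$ and computes the iterates by means of cofactors [4, proposition 4.4]. Their sequel [5; 2019] adjusts the argument to account for the fact that different index sets can give the same point.

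This note shows that the steps of the 2-cycles are exactly the nonzero solutions of (1.1) (proposition 3.1). The algorithmic characterization is thus the Fiedler–Pták characterization in another form. The simplification comes from choosing the cycle first and $q$ last, which makes the coordinates independent of one another. Section 4 deduces the complete theorem. None of the results quoted above is assumed in the proofs.

## 2 The Newton-min algorithm

Let $M$ be nondegenerate and $q\in\mathbb R^n$. For each $I\subseteq[\![1,n]\!]$, the system

$$x_{I^c}=0,\qquad (Mx+q)_I=0$$

has exactly one solution, because $M_{II}$ is invertible. This solution is the *node* $x^{(I)}$. The *Newton-min algorithm* [1; 1984], in the version studied in [4], moves from a point $x$ to the node associated with the index set

$$\mathcal I(x):=\{k: x_k>(Mx+q)_k\}.$$

Write $x\to y$ when $y$ is that node. A *2-cycle* consists of two distinct points with $x\to y\to x$, and $y-x$ is its *step*. Both points are necessarily nodes.

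Call $\big(x_k,(Mx+q)_k\big)$ the $k$th *pair* of $x$. Every pair of a node contains a zero, and an iteration replaces the smaller entry of each pair by zero. More precisely, the definition of the algorithm reads as follows.

> **(R)** $x\to y$ if and only if, for every $k$, the $k$th pair of $y$ has a zero in the position of the smaller entry of the $k$th pair of $x$. In a tie, the first entry counts as the smaller one.

## 3 A primal characterization of the 2-cycles

**Proposition 3.1 (steps of the 2-cycles)** *For a nondegenerate $M$ and a vector $d\in\mathbb R^n$, the following are equivalent:*

- (i) *there are $q$ and $x\in\mathbb R^n$ such that $x\to x+d\to x$ on $\mathrm{LCP}(M,q)$,*
- (ii) *$d_k(Md)_k\leqslant0$ for all $k$.*

PROOF. Set $v:=Md$. For any $q$ and $x$, the $k$th pair of $x+d$ is the $k$th pair of $x$ plus $(d_k,v_k)$.

$[(i)\Rightarrow(ii)]$ At a node, the smaller entry of each pair is nonpositive, so replacing it by zero does not decrease it. For the move $x\to x+d$, this shows that $d_k$ and $v_k$ are not both negative. For the move $x+d\to x$, it shows that they are not both positive. Hence $d_kv_k\leqslant0$.

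$[(ii)\Rightarrow(i)]$ Take $t>\max(\|d\|_\infty,\|v\|_\infty)$. By (ii), each index $k$ falls under a case of the table below. If $d_k=v_k=0$, either (a) or (b) may be used. Define $x$ and $w$ by the middle column and set $q:=w-Mx$. The last two columns are then the pairs of $x$ and of $x+d$.

$$
\begin{array}{ll|c|c}
 &\text{case} & (x_k,\ w_k) & (x_k+d_k,\ w_k+v_k)\\ \hline
\text{(a)} & v_k=0 & (t,\ \underline{0}) & (t+d_k,\ \underline{0})\\
\text{(b)} & d_k=0 & (\underline{0},\ t) & (\underline{0},\ t+v_k)\\
\text{(c)} & d_k>0>v_k & (\underline{-d_k},\ 0) & (0,\ \underline{v_k})\\
\text{(d)} & d_k<0<v_k & (0,\ \underline{-v_k}) & (\underline{d_k},\ 0)
\end{array}
\tag{3.1}
$$

In each pair, the underlined entry is strictly the smaller one, and the other pair of the same row has a zero in that position. By (R), $x\to x+d\to x$. $\square$

Both implications have antecedents. The first is established within the proof of [4, theorem 4.2], following [2; 2009, lemma 4.3], by a sign analysis on four blocks of indices. Only the shorter argument is new. The second adapts a classical device [6, proof of theorem 3.3.7]: under (1.1), the positive and negative parts of $d$ solve one and the same complementarity problem. Rows (c) and (d) are that construction with all signs changed. Rows (a) and (b) keep the remaining coordinates away from ties.

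## 4 The characterization of P-matricity

The following statement is theorem 4.2 of [4].

**Theorem 4.1 (Ben Gharbia and Gilbert)** *For a nondegenerate $M\in\mathbb R^{n\times n}$, the following are equivalent:*

- (i) *$M\in\mathbf P$,*
- (ii) *for every $q$, the Newton-min algorithm has no 2-cycle on $\mathrm{LCP}(M,q)$,*
- (iii) *for every $q$, every $J\subseteq[\![1,n]\!]$, and every $i\in J^c$, the nodes $x^{(J)}$ and $x^{(J\cup\{i\})}$ do not form a 2-cycle,*
- (iv) *for every $J\subseteq[\![1,n]\!]$ and every $i\in J^c$, the number*
$$s(J,i):=M_{ii}-M_{\{i\}J}M_{JJ}^{-1}M_{J\{i\}}$$
*is nonnegative, where $s(\varnothing,i)=M_{ii}$.*

PROOF. $[(i)\Rightarrow(ii)]$ Suppose that $d\neq0$ is the step of a 2-cycle. It satisfies (1.1) by proposition 3.1, and the argument of Fiedler and Pták applies. Let $K:=\{k:d_k\ne0\}$ and $\delta_k:=-(Md)_k/d_k\geqslant0$ for $k\in K$. Then $(M_{KK}+\operatorname{Diag}\delta)\,d_K=0$, so that, by multilinearity of the determinant,

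$$0=\det(M_{KK}+\operatorname{Diag}\delta)=\sum_{L\subseteq K}\det M_{LL}\prod_{k\in K\setminus L}\delta_k\geqslant\det M_{KK}>0,$$

a contradiction.

$[(ii)\Rightarrow(iii)]$ Condition (iii) is a special case of (ii).

$[(iii)\Rightarrow(iv)]$ Suppose that $s(J,i)<0$ and set $I:=J\cup\{i\}$. Define $d$ by

$$d_J=-M_{JJ}^{-1}M_{J\{i\}},\qquad d_i=1,\qquad d_{I^c}=0 .$$

Then $(Md)_J=0$ and $(Md)_i=s(J,i)<0$. So table (3.1) applies, with row (a) on $J$, row (c) at $i$, and row (b) on $I^c$. It gives a vector $q$ and a 2-cycle $x\to x+d\to x$. The zeros in these rows show that $x=x^{(I)}$ and $x+d=x^{(J)}$, contrary to (iii).

$[(iv)\Rightarrow(i)]$ For $i\in J^c$ and $I=J\cup\{i\}$, block Gaussian elimination gives Schur's formula $\det M_{II}=s(J,i)\det M_{JJ}$. Starting from the empty set and adding one index at a time, one finds that every principal minor is nonnegative. By nondegeneracy, every one is positive. $\square$

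Since different index sets can give the same node, condition (iii) has a second natural reading, in terms of index sets. In that reading it says that the equalities

$$\mathcal I(x^{(J)})=J\cup\{i\}\qquad\text{and}\qquad\mathcal I(x^{(J\cup\{i\})})=J \tag{4.1}$$

never hold together. The proof covers this reading too. If (4.1) holds, the two nodes are distinct, since $\mathcal I$ takes different values at them. They therefore form a 2-cycle, which (ii) forbids. Conversely, the underlined entries of (3.1) show that the cycle built in $(iii)\Rightarrow(iv)$ satisfies (4.1).

Corollary 4.3 of [4] follows at once.

**Corollary 4.2 (convergence forces P-matricity)** *If $M$ is nondegenerate and the Newton-min algorithm converges on $\mathrm{LCP}(M,q)$ for every $q$ and every starting point, then $M\in\mathbf P$.*

PROOF. A run started on a 2-cycle does not converge, so condition (ii) of theorem 4.1 holds. $\square$

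The converse fails for $n\geqslant3$, because longer cycles can occur [3; 2012].

## 5 Discussion and perspectives

The idea of using two index sets that differ by one element belongs to [4], and the cycle in $(iii)\Rightarrow(iv)$ is of the same type as the one in [4, proposition 4.4]. The difference lies in how the cycle is found and verified. In [4], the nodes are expressed as functions of $q$, so every inequality to be checked involves the inverse of a principal submatrix. This leads either to the elimination of Motzkin multipliers, or to a vector $q$ defined in three stages, with a parameter bounded by a determinant-to-cofactor ratio and a verification through the adjugate formula.

Here the free variables are $x$ and $w=Mx+q$, and the whole verification is the reading of table (3.1). The multipliers, the cofactor computations, the four-block sign analysis, and the lemma on null displacements [4, lemma 4.1] are no longer needed. This comparison is with the text of [4]. For [5], I rely on its abstract, which presents its proof as an adjustment of the original one.

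The argument also gives slightly more than the theorem. First, it turns *every* nonzero sign-reversed vector into a cycle, without solving any linear system. For instance,

$$M=\begin{pmatrix}1&2\\2&1\end{pmatrix}\quad\text{and}\quad d=\begin{pmatrix}1\\-1\end{pmatrix}\qquad\text{give}\qquad q=\begin{pmatrix}1\\1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}-1\\0\end{pmatrix}\to\begin{pmatrix}0\\-1\end{pmatrix}\to\begin{pmatrix}-1\\0\end{pmatrix}.$$

Second, it applies to the variants of the algorithm, set aside in [4], in which an index with $x_k=(Mx+q)_k$ may be placed either inside or outside $\mathcal I(x)$. The first half of the proof of proposition 3.1 only uses that some smallest entry of each pair is replaced by zero, and table (3.1) contains no tie. For nondegenerate $M$, proposition 3.1 and theorem 4.1 therefore hold however ties are broken, even if the choice changes from one iteration to the next.

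The question raised in [4] of describing the matrices that exclude cycles of length three or more is not addressed here.
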